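# Why Is Rotations Averaging Locally Convex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson, Bindel and Snavely showed that $L_2$ rotations averaging, with one rotation held fixed, is locally convex wherever a certain normalized graph Laplacian has smallest eigenvalue above 1. Their proof first finds the Hessian of the cost, using the Baker–Campbell–Hausdorff formula, an earlier Hessian formula, and a chain rule calculation supported by computer algebra. We prove the same theorem without any of these. The cosine of half a residual angle is an inner product of two unit quaternions, and differentiating this scalar equation twice produces the Laplacian and its weights. The same equation also gives the exact Hessian, and a criterion that is sharper for small residuals.

## 1 Introduction

In rotations averaging, each edge of a graph carries a noisy measurement of the rotation between two cameras, and we look for the camera orientations that fit these measurements best. The natural least squares cost is not convex, so it is useful to know where it is at least locally convex.

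Wilson, Bindel and Snavely [1] gave a sufficient condition that involves only the graph and the sizes of the residuals. The route to this condition is much more complicated than the condition itself. It passes through an exact $6\times6$ Hessian for each edge, and most of the detail in that matrix is then discarded.

The aim of this paper is to reach the condition directly. We write an implicit equation for a residual angle and differentiate it twice. The first derivative of the angle enters only through its square, with a favorable sign, so it never has to be computed. Beyond quaternion multiplication and the product rule, the calculation uses two inequalities: $\tan u\ge u$ and $2\langle a,b\rangle\le|a|^2+|b|^2$. The complete proof is in the two short appendices.

## 2 Related Work

The main theorem is Theorem 2 of Wilson et al. [1]. They expand a product of exponentials by the Baker–Campbell–Hausdorff formula and compose it with the one-rotation Hessian of Hartley et al. [2], referring to a Mathematica notebook for the chain rule. They then split the resulting block matrix into three parts, bound it from below, and sum over edges. Wilson and Bindel [3] extend the analysis to $L_p$ costs and improve the treatment of the gauge, following the same Hessian calculation. We keep the plan of [1], which is to bound each edge and sum. What we replace is the whole derivation of the edge bound.

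Other authors have studied these derivatives with Riemannian tools. Tron [4] derives the Hessian of the geodesic cost, and Tian and How [5] build on [1,3,4] to compare it with a Laplacian at low noise. Tron et al. [6] bound the second derivative of the distance between two points moving along geodesics, on any manifold of bounded curvature. We also move both endpoints at once, but need no curvature theory.

Quaternions have been used in rotations averaging since Govindu [7], and their relation to angular distance is standard [2]. Differentiating a spherical distance through its cosine is also a classical device; see for example Pennec [8]. Closest in technique, Sander et al. [9] work out explicit first and second derivatives of the squared distance to a fixed rotation in quaternion coordinates, for use in shell mechanics. Our contribution is the observation that, when the cosine equation is left implicit, it gives the bound of [1] with no derivative formulas at all.

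## 3 Representing Rotations

This section collects the textbook facts that we use.

**Angle and Axis.** Let $[\mathbf v]_\times$ be the matrix of $\mathbf u\mapsto\mathbf v\times\mathbf u$. Every $\mathtt Q\in\mathrm{SO}(3)$ equals $\exp(\theta[\mathbf w]_\times)$ for a unit axis $\mathbf w$ and an angle $\theta=\angle\mathtt Q\in[0,\pi]$. The vector $\theta\mathbf w$ is a smooth coordinate on the rotations of angle less than $\pi$, so $(\angle\mathtt Q)^2$ is smooth there, including at the identity.

**Quaternions.** We regard the quaternions as $\mathbb R\oplus\mathbb R^3$, with the Euclidean inner product $\langle\cdot,\cdot\rangle$. Vectors multiply by $\mathbf x\mathbf y=-\mathbf x\cdot\mathbf y+\mathbf x\times\mathbf y$, so $\mathbf x^2=-|\mathbf x|^2$. Since $|pq|=|p||q|$, multiplication by a unit quaternion preserves inner products.

The unit quaternion $e^{\theta\mathbf w/2}=\cos\frac\theta2+\mathbf w\sin\frac\theta2$ represents the rotation $\exp(\theta[\mathbf w]_\times)$, and products represent products. In particular, if a unit quaternion $p$ with positive real part represents $\mathtt Q$, then

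$$\cos\tfrac12\angle\mathtt Q=\langle1,p\rangle. \tag{1}$$

## 4 Rotations Averaging Problems

We adopt the setting of [1].

**Cost Function.** A problem consists of a connected graph $G=(V,E)$ on $n$ vertices and a measurement $\widetilde{\mathtt R}_{ij}\in\mathrm{SO}(3)$ for each edge. A solution is any $\mathcal R=(\mathtt R_1,\dots,\mathtt R_n)\in\mathrm{SO}(3)^n$. Its *residuals* are $\mathtt Q_{ij}=\mathtt R_i^\top\widetilde{\mathtt R}_{ij}\mathtt R_j$, and its cost is

$$\phi^2(\mathcal R)=\sum_{(i,j)\in E}\theta_{ij}^2,\qquad\theta_{ij}=\angle\mathtt Q_{ij}. \tag{2}$$

Thus $\theta_{ij}$ is the angular distance from $\widetilde{\mathtt R}_{ij}$ to $\mathtt R_i\mathtt R_j^\top$.

**Gauge and Local Convexity.** The geodesics through $\mathcal R$ are the curves

$$\mathtt R_i(t)=\mathtt R_i\exp(t[\mathbf x_i]_\times),\qquad\mathbf x_i\in\mathbb R^3. \tag{3}$$

Multiplying every $\mathtt R_i$ on the right by one rotation leaves the cost unchanged. We remove this freedom by *fixing the gauge* at a vertex $k$, that is, by holding $\mathtt R_k$ constant. The remaining geodesics are those with $\mathbf x_k=\mathbf 0$. The gauge-fixed problem is *locally convex* at $\mathcal R$ if $\phi^2$ is convex along every such geodesic segment in some ball around $\mathcal R$.

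**Graph Matrices.** Given edge weights $a_{ij}$, the Laplacian $\mathbf L(a)$ and the diagonal degree matrix $\mathbf D(a)$ are the symmetric matrices with

$$\mathbf z^\top\mathbf L(a)\mathbf z=\sum_{(i,j)\in E}a_{ij}(z_i-z_j)^2,\qquad\mathbf z^\top\mathbf D(a)\mathbf z=\sum_{(i,j)\in E}a_{ij}(z_i^2+z_j^2). \tag{4}$$

A superscript $\hat k$ deletes row and column $k$. Our weights will be $\theta_{ij}$ and $\mu_{ij}=\mu(\theta_{ij})$, where $\mu(\theta)=\theta\cot(\theta/2)$ and $\mu(0)=2$. This function is continuous, and $\mu\le2$ because $\tan u\ge u$ on $[0,\pi/2)$.

## 5 Local Convexity Theorems

Along the geodesic (3), the residual on edge $(i,j)$ is $\exp(-t[\mathbf x_i]_\times)\,\mathtt Q_{ij}\exp(t[\mathbf x_j]_\times)$. We first bound the contribution of one such edge.

**Theorem 1.** *Let $\mathtt Q$ be a rotation of angle $\theta<\pi$, let $\mathbf x,\mathbf y\in\mathbb R^3$, and let $\theta(t)$ be the angle of $\exp(-t[\mathbf x]_\times)\,\mathtt Q\exp(t[\mathbf y]_\times)$. Then, with $\mu=\mu(\theta)$,*

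$$(\theta^2)''(0)\ \ge\ \mu\,|\mathbf x-\mathbf y|^2-\theta\left(|\mathbf x|^2+|\mathbf y|^2\right). \tag{5}$$

This is inequality (24) of [1], written as a quadratic form. Appendix A proves it from the facts in Section 3.

The two terms on the right of (5) have exactly the shapes of the summands in (4). Adding them over the edges therefore gives the main theorem, as we check in Appendix B.

**Theorem 2** (Wilson, Bindel and Snavely). *Let $\mathcal R$ be a solution with all $\theta_{ij}<\pi$, and let $k\in V$. Suppose that*

$$\lambda_{\min}\big(\mathbf L_{\mathrm{norm}}^{\hat k}\big)>1,\qquad\text{where }\ \mathbf L_{\mathrm{norm}}=\mathbf D(\theta)^{-1/2}\mathbf L(\mu)\mathbf D(\theta)^{-1/2}. \tag{6}$$

*Then the problem with the gauge fixed at $k$ is locally convex at $\mathcal R$, and its Hessian there is positive definite.*

**Zero Residuals.** If all residual angles at some vertex vanish, then $\mathbf L_{\mathrm{norm}}$ is undefined. The proof uses (6) only in the form

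$$\big(\mathbf L(\mu)-\mathbf D(\theta)\big)^{\hat k}\succ0, \tag{7}$$

which still makes sense, and still suffices, in that case.

**Half-Turns.** The restriction $\theta_{ij}<\pi$ is also made in [1], where it appears in the Hessian formula on which the theorem rests. It cannot be dropped. Join $k$ to a vertex $i$ by an edge with residual angle $\pi$, and join four more vertices $j$ to both $i$ and $k$ by edges with residual angle $\varepsilon$. At $\varepsilon=0$, the quadratic form in (7) is $(4-\pi)z_i^2+\sum_j(2z_j-z_i)^2$. Hence (6) holds for small $\varepsilon>0$. Yet turning $\mathtt R_i$ about the axis of the half-turn gives the cost $(\pi-|t|)^2$ plus a smooth function, which is not convex near $t=0$.

## 6 Consequences and Applications

The calculation in Appendix A has two by-products. Neither is needed for Theorem 2.

**The Exact Hessian.** Let $0<\theta<\pi$ and let $\mathbf w$ be the axis of $\mathtt Q$. Differentiating (10) once gives $\dot\theta=\mathbf w\cdot(\mathbf y-\mathbf x)$. Substituting this in (12), we obtain

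$$(\theta^2)''(0)=\mu|\mathbf x-\mathbf y|^2+(2-\mu)\big(\mathbf w\cdot(\mathbf x-\mathbf y)\big)^2-2\theta\,\mathbf x\cdot(\mathbf w\times\mathbf y), \tag{8}$$

which extends to $\theta=0$ by continuity. This is the quadratic form of the $6\times6$ matrix in Theorem 1 of [1], so that result is recovered as well.

**A Criterion for Small Residuals.** The last term of (8) vanishes when $\mathbf x=\mathbf y$, a fact that (5) ignores. Using it makes the negative term quadratic in $\theta$ for small $\theta$.

**Theorem 3.** *The conclusion of Theorem 2 still holds if (6) is replaced by*

$$\Big(\mathbf L\big(\theta/\sin\theta\big)-\mathbf D\big(\theta\tan\tfrac\theta2\big)\Big)^{\hat k}\succ0, \tag{9}$$

*where the weights are evaluated edge by edge, and $\theta/\sin\theta=1$ at $\theta=0$.*

*Proof.* For $0<\theta<\pi$, put $\tau=\tan(\theta/2)$, so that $\mu=\theta/\tau$. We have

$$2\,\mathbf x\cdot(\mathbf w\times\mathbf y)\le2|\mathbf x\times\mathbf y|=|(\mathbf x-\mathbf y)\times(\mathbf x+\mathbf y)|\le\frac1{2\tau}|\mathbf x-\mathbf y|^2+\frac\tau2|\mathbf x+\mathbf y|^2.$$

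By (8), the parallelogram law, and $\tau+1/\tau=2/\sin\theta$,

$$(\theta^2)''(0)\ge\frac\theta{2\tau}|\mathbf x-\mathbf y|^2-\frac{\theta\tau}2|\mathbf x+\mathbf y|^2=\frac\theta{\sin\theta}|\mathbf x-\mathbf y|^2-\theta\tau\left(|\mathbf x|^2+|\mathbf y|^2\right).$$

This extends to $\theta=0$ by continuity. Now sum over edges as in Appendix B, with these weights. □

If every $\tan(\theta_{ij}/2)\le\frac12$, which allows residuals up to about $53^\circ$, then (7) implies (9). Indeed, $\theta/\sin\theta\ge\mu/2$ and $\theta\tan(\theta/2)\le\theta/2$ on every edge.

The gain can be large. Take the complete graph $K_n$ with a common residual angle $\theta>0$, an example considered in [1]. With unit weights, $\mathbf L^{\hat k}$ has smallest eigenvalue 1 and every degree is $n-1$. So Theorem 2 applies when $n-1<\cot(\theta/2)$, and Theorem 3 applies when $n-1<1/(1-\cos\theta)$. At $\theta=5^\circ$, these conditions are $n\le23$ and $n\le263$.

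## 7 Summary and Conclusions

**Future Work.** The argument depends on the double cover of $\mathrm{SO}(3)$ by a round sphere. It would be interesting to find an equally short argument for rotations in all dimensions.

**Conclusion.** The local convexity condition of [1] follows from one scalar equation for each edge. Its two matrices come from the two parts of the residual quaternion: the real part gives the Laplacian $\mathbf L(\mu)$, and the vector part gives the penalty $\mathbf D(\theta)$. The cotangent in $\mu$ is the ratio of the sizes of those two parts.

## Appendix A: Proof of Theorem 1

Since the squared angle is smooth below $\pi$, both sides of (5) are continuous in $\mathtt Q$. We may therefore assume $0<\theta<\pi$.

Represent $\mathtt Q$ by $q=c+s\mathbf w$, where $|\mathbf w|=1$ and $c=\cos\frac\theta2$, $s=\sin\frac\theta2$ both lie in $(0,1)$. The moving rotation is represented by $e^{-t\mathbf x/2}q\,e^{t\mathbf y/2}$. For small $t$, Eq. (1) gives

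$$\cos\frac{\theta(t)}2=\big\langle1,\ e^{-t\mathbf x/2}q\,e^{t\mathbf y/2}\big\rangle=\big\langle e^{t\mathbf x/2},\ q\,e^{t\mathbf y/2}\big\rangle. \tag{10}$$

In particular, $\theta(t)$ is smooth near $0$. Write $\dot\theta,\ddot\theta$ for its derivatives at $0$. Differentiate (10) twice at $t=0$ and multiply by $-4$. Since $\mathbf x^2=-|\mathbf x|^2$ and $\mathbf y^2=-|\mathbf y|^2$, we get

$$\begin{aligned}c\,\dot\theta^2+2s\,\ddot\theta&=c|\mathbf x|^2-2\langle\mathbf x,q\mathbf y\rangle+c|\mathbf y|^2\\&=c|\mathbf x-\mathbf y|^2-2s\langle\mathbf x,\mathbf w\mathbf y\rangle.\end{aligned} \tag{11}$$

Multiplying by $\theta/s$ gives

$$\mu\,\dot\theta^2+2\theta\ddot\theta=\mu|\mathbf x-\mathbf y|^2-2\theta\langle\mathbf x,\mathbf w\mathbf y\rangle. \tag{12}$$

Because $\mu\le2$, the left side is at most $2\dot\theta^2+2\theta\ddot\theta=(\theta^2)''(0)$. Because $2\langle\mathbf x,\mathbf w\mathbf y\rangle\le|\mathbf x|^2+|\mathbf w\mathbf y|^2=|\mathbf x|^2+|\mathbf y|^2$, the right side is at least the right side of (5). □

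## Appendix B: Proof of Theorem 2

Put $\mathbf M=\mathbf L(\mu)-\mathbf D(\theta)=\mathbf D(\theta)^{1/2}(\mathbf L_{\mathrm{norm}}-\mathbf I)\mathbf D(\theta)^{1/2}$. As $\mathbf D(\theta)$ is diagonal, (6) says that $\mathbf M^{\hat k}\succ0$. By continuity, this condition and the bounds $\theta_{ij}<\pi$ hold throughout a ball around $\mathcal R$.

Start a nonconstant geodesic (3) with $\mathbf x_k=\mathbf 0$ at any point of that ball. For $m=1,2,3$, let $\mathbf z_m\in\mathbb R^n$ list the $m$th coordinates of $\mathbf x_1,\dots,\mathbf x_n$. Summing (5) over the edges and using (4), with $\mathbf M$ evaluated at the starting point, gives

$$\frac{d^2}{dt^2}\Big|_{t=0}\phi^2\ \ge\ \sum_{m=1}^3\mathbf z_m^\top\mathbf M\,\mathbf z_m\ >\ 0. \tag{13}$$

The last inequality holds because every $\mathbf z_m$ has $k$th entry zero and at least one $\mathbf z_m$ is nonzero. Thus the gauge-fixed Hessian is positive definite throughout the ball, and $\phi^2$ is convex along every gauge-fixed geodesic segment in it. □
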